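# Maximal $L^q$-regularity for parabolic equations of $p$-Laplacian type with rough coefficients: the critical Hölder exponent in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-periodic equation $u_t+u-\operatorname{div}a(t,x,\nabla u)=f$ on a bounded Lipschitz domain. The field $a$ has the monotonicity and continuity properties of the $p$-Laplacian, $1<p<\infty$. It is only measurable in $x$ and need not be a gradient. For scalar equations and $1<q<\infty$, we prove $\|u_t\|_{L^q}\le C\|f\|_{L^q}$ when $a$ is Hölder continuous in time, relative to its size, with exponent above $\max\{\frac12,1-\frac1q\}$. Time-independent maximal monotone graphs through the origin are allowed in the domain and on its boundary. For every exponent below this threshold, the estimate fails for some linear uniformly parabolic equation in the plane. The estimate also holds for weighted $p$-Laplace systems when $q\ge2$ and $(1-\frac2p)^2+(1-\frac2q)^2<1$. In the scalar case with $q\ge2$, it follows that the sum of the time derivative and the elliptic operator is m-accretive in $L^q$, and that a resolvent splitting algorithm converges strongly at the rate $n^{-1/2}$.

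**Keywords:** m-accretive mapping; maximal regularity; Lions' problem; generalized $p$-Laplacian; Bellman function; splitting method

## 1 Introduction and preliminaries

A set-valued mapping $A$ in a real Banach space is *accretive* if
$$\|x-y\|\le\|x-y+r(\xi-\eta)\|\qquad(r>0,\ \xi\in Ax,\ \eta\in Ay).$$
It is *m-accretive* if, in addition, $I+A$ is onto. Its resolvents $J_r^A=(I+rA)^{-1}$ are then everywhere defined and non-expansive. In $L^q$, $1<q<\infty$, accretivity is equivalent to
$$\int(\xi-\eta)\,\psi(x-y)\ge0,\qquad\text{where }\psi(y):=|y|^{q-2}y .$$
Hence the sum of two m-accretive mappings in $L^q$ is accretive, though it need not be m-accretive. This matters for splitting methods, whose analysis usually starts from a solution lying in the domains of both mappings.

In 2017, Wei et al. [1] proposed a forward-backward method with vanishing steps and applied it to the systems
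$$
\begin{cases}
u_t-\operatorname{div}\big[(d(t,x)+|\nabla u|^2)^{\frac{p_i-2}{2}}\nabla u\big]+\varepsilon|u|^{r_i-2}u+u+\ell\,\partial_t\int_\Omega u\,dx=f,\\
-(d(t,x)+|\nabla u|^2)^{\frac{p_i-2}{2}}\partial_{\mathbf n}u\in\partial\varphi_x(u)\quad\text{on }\partial\Omega,\\
u(0,\cdot)=u(T,\cdot),\qquad i\in\mathbb N .
\end{cases}\tag{1.1}
$$
We have written the lower-order term $g(x,u,\nabla u)$ of [1] as $u$, as in their Theorem 3.9. The $i$th problem is posed in $L^{q_i}$ with $q_i=\max\{p_i,p_i'\}$. In [1] the time derivative and the elliptic part are added in the dual of the energy space and treated as one mapping, so each resolvent is again a parabolic problem. Moreover, the algorithm is applied only to constant $f$.

To separate the two parts in $L^q$ for general $f$, one needs the *maximal regularity* estimate
$$\|u_t\|_{L^q}\le C\|f\|_{L^q}.\tag{1.2}$$
Since $d$ depends on $t$, this is a nonlinear $L^q$ version of the problem of Lions [2]: how much time regularity of the coefficients does (1.2) require?

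For linear equations and $q=2$, Ouhabaz and Spina [3] proved that a Hölder exponent above $\frac12$ suffices. Auscher and Egert [4] weakened this to half a derivative in BMO. Counterexamples were given by Fackler [5] for abstract forms and by Bechtel, Mooney and Veraar [6] for differential operators. For $q\ne2$, the autonomous linear theory includes [7, 8]. The non-autonomous linear results of Fackler [9] and Bechtel [10] assume some spatial regularity of the coefficients.

For nonlinear equations, Brézis [11] proved the case $q=2$ for gradient flows of convex functionals. Its classical non-autonomous extensions, such as [12], need a full time derivative, or bounded variation, of the energy. Cianchi and Maz'ya [13] obtained second-order $L^2$ estimates for the autonomous $p$-Laplacian. The nonlinear Calderón–Zygmund estimates of [14, 15] concern $\nabla u$ rather than $u_t$.

In Section 2 we show that, for scalar equations of $p$-Laplacian type with coefficients only measurable in $x$, (1.2) holds for all Hölder exponents above
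$$\alpha_q:=\max\{\tfrac12,\,1-\tfrac1q\}.$$
For each exponent below $\alpha_q$ we give a linear counterexample. The proof uses no potential for the elliptic operator. It compares the solution with two of its time translates and with a small multiple of itself. For this reason it also applies to $p$-Laplace systems in an explicit range of $q\ge2$. Section 3 treats (1.1), under restrictions on $d$ and $\ell$, and a splitting algorithm.

**The setting.** Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $1<p<\infty$, $\mathbb T=\mathbb R/T\mathbb Z$ and $Q=\mathbb T\times\Omega$. We write $\iint$ for the integral over $Q$, $\|\cdot\|_q$ for the norm of $L^q(Q)$, and
$$\delta_hv(t)=v(t-h)-v(t).$$
Let $V$ be either $\{v\in L^2(Q):\nabla v\in L^p(Q)\}$ or its subspace of functions with zero trace on $\mathbb T\times\partial\Omega$. For $\lambda,s\ge0$ put $g_\lambda(s)=(\lambda+s)^{p-2}s$, with $g_\lambda(0)=0$.

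The field $a(t,x,\xi)$ is $T$-periodic in $t$, measurable in $x$, and vanishes at $\xi=0$. We assume that, for some $0<\nu\le L$, some $0\le\mu\in L^p(\Omega)$ and some nondecreasing $\omega:[0,\infty)\to[0,\infty)$,

- **(A1)** $\big(a(t,x,\xi+\eta)-a(t,x,\xi)\big)\cdot\eta\ge\nu\,g_{\mu(x)+|\xi|}(|\eta|)\,|\eta|$;
- **(A2)** $|a(t,x,\xi+\eta)-a(t,x,\xi)|\le L\,g_{\mu(x)+|\xi|}(|\eta|)$;
- **(A3)** $|a(t,x,\xi)-a(s,x,\xi)|\le\omega(|t-s|)\,g_{\mu(x)}(|\xi|)$.

For $p=2$, (A1) and (A2) cover all bounded, uniformly elliptic real matrices. The nonlinear model is
$$a(t,x,\xi)=c(t,x)\big(d(t,x)+|\xi|^2\big)^{\frac{p-2}2}\xi,\tag{1.3}$$
where $c,d$ are measurable and $T$-periodic, $H^{-1}\le c\le H$, $d\ge0$, $\sqrt{d(0,\cdot)}\in L^p(\Omega)$, and
$$|c(t,x)-c(s,x)|\le H|t-s|^\alpha,\qquad |d(t,x)-d(s,x)|\le H|t-s|^\alpha d(s,x).\tag{1.4}$$
Here $d(t,x)$ is comparable to $\mu(x)^2:=d(0,x)$. Conditions (A1) and (A2) follow from the standard relation $\int_0^1(\mu+|\xi+s\eta|)^{p-2}ds\simeq(\mu+|\xi|+|\eta|)^{p-2}$. The mean value theorem gives (A3) with $\omega(h)=Ch^\alpha$.

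Let $\sigma$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\partial\Omega$. Let $j:\overline\Omega\times\mathbb R\to[0,\infty]$ be a convex normal integrand with $j(x,0)=0$, and put $\mathcal J(v)=\int_{\mathbb T}\int j(x,v)\,d\sigma\,dt$. Given $f\in L^2(Q)$, a *solution* is a function $u\in V$ with $u_t\in V^*$ and $\mathcal J(u)<\infty$ such that, for all $v\in V$,
$$\langle u_t,v-u\rangle+\iint\big[(u-f)(v-u)+a(t,x,\nabla u)\cdot\nabla(v-u)\big]+\mathcal J(v)-\mathcal J(u)\ge0.\tag{1.5}$$
This is the weak form of $u_t+u-\operatorname{div}a+\partial j(x,u)\ni f$, with the boundary condition $-a\cdot\mathbf n\in\partial j(x,u)$ or $u=0$.

We call $j$ *regular* if $j(x,\cdot)$ is $C^1$ and its derivative $\beta(x,\cdot)$ is bounded uniformly in $x$. In that case (1.5) is equivalent to
$$\langle u_t,v\rangle+\iint a(t,x,\nabla u)\cdot\nabla v+\int_{\mathbb T}\!\int\beta(x,u)v\,d\sigma\,dt=\iint(f-u)v\qquad(v\in V).\tag{1.6}$$

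Four lemmas will be used.

**Lemma 1.1** *Let $g=g_\lambda$ and $\phi(s)=sg(s)$. Then $g(s)r\le\phi(s)+\phi(r)$ for $r,s\ge0$. For each $\delta>0$ there is $C=C(p,\delta)$ with*
$$g(s)r+g(r)s\le\delta\phi(r)+C\phi(s).$$

*Proof* The ratio $sg'(s)/g(s)$ lies between $p_-=\min\{1,p-1\}$ and $p_+=\max\{1,p-1\}$. Thus $g$ increases, which gives the first claim. Let $k\ge1$. The left side of the second inequality is at most $(k^{-p_-}+k^{-1})\phi(r)$ if $r\ge ks$, and at most $(k+k^{p_+})\phi(s)$ otherwise. Take $k$ large. □

**Lemma 1.2** *Let $X=(X_i)$ be a finite family in $V$ with $\partial_tX_i\in V^*$. Let $\Phi$ be $C^1$ with $D\Phi(0)=0$, and let $D\Phi$ be Lipschitz on a closed convex set containing $0$ and the range of $X$. Then $\sum_i\langle\partial_tX_i,\partial_i\Phi(X)\rangle=0$.*

*Proof* For time mollifications $X^n$, the sum equals $\iint\partial_t\Phi(X^n)=0$. We have $\partial_tX_i^n\to\partial_tX_i$ in $V^*$. The functions $\partial_i\Phi(X^n)$ are bounded in $V$ and converge in $L^2$, hence weakly in $V$, to $\partial_i\Phi(X)$. □

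**Lemma 1.3** *Problem (1.5) has at most one solution. If $j$ is regular, it has a solution $Pf$ for every $f\in L^2(Q)$, and*
$$\|Pf-P\tilde f\|_2^2\le\iint(Pf-P\tilde f)(f-\tilde f).\tag{1.7}$$
*If moreover $f,\tilde f$ are bounded, then $\|Pf\|_\infty\le\|f\|_\infty$ and $\|Pf-P\tilde f\|_q\le\|f-\tilde f\|_q$ for $1<q<\infty$.*

*Proof* Uniqueness and (1.7) follow by adding the inequalities for two solutions and using Lemma 1.2.

The operator $\partial_t$ from $V$ to $V^*$ is linear and maximal monotone. For regular $j$, the remaining terms in $u$ define a bounded, hemicontinuous, monotone and coercive operator on the reflexive space $V$. The sum of two such operators is onto [16, Chapter 3, Section 1].

For the last assertions, test the equation of $u=Pf$ with $(|u|-\|f\|_\infty)_+\operatorname{sgn}u$. Then test the equation of $w=Pf-P\tilde f$ with $(\delta+|w|)^{q-2}w$ and let $\delta\downarrow0$. □

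**Lemma 1.4** *Let $2\le q<\infty$ and $v\in W^{1,q}(\mathbb T)$. Put*
$$\mathcal Dv=\Big(\int_{\mathbb R}|\delta_kv|^2\frac{dk}{k^2}\Big)^{1/2},\qquad \mathcal Sv=\Big(\int_{\mathbb R}\int_{\mathbb R}|\delta_k\delta_hv|^2\frac{dk\,dh}{k^2h^2}\Big)^{1/2}.$$
*Then, in the norm of $L^q(\mathbb T)$ and with $C=C(q)$,*
$$\|\mathcal Dv\|\le C(\|v\|+\|v'\|),\qquad\|\mathcal Sv\|\le C\|v'\|.$$

*Proof* The first bound follows from Minkowski's inequality and $\|\delta_kv\|\le\min\{2\|v\|,|k|\|v'\|\}$.

Let $\Lambda=(-\partial_t^2)^{1/2}$. Stein's characterization of potential spaces [17], in dimension one and of order $\frac12$, gives after scaling
$$\|\mathcal Dv\|_{L^q(\mathbb R)}\le C\|\Lambda^{1/2}v\|_{L^q(\mathbb R)}$$
for $v$ in the Bessel potential space $H^{1/2,q}(\mathbb R)$. By the Khintchine–Kahane inequality this extends to functions with values in a Hilbert space. For $v\in C_c^\infty(\mathbb R)$, apply it to $t\mapsto(\delta_hv(t))_h\in L^2(dh/h^2)$, and then to $\Lambda^{1/2}v$. Since the Hilbert transform is bounded, we get in $L^q(\mathbb R)$
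$$\|\mathcal Sv\|\le C\|\mathcal D\Lambda^{1/2}v\|\le C\|\Lambda v\|\le C\|v'\|.$$

For smooth periodic $v$, apply this to $\zeta(t/n)v(t)$, where $\zeta\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. On the left keep only $|t|,|h|,|k|\le n/3$. Divide the $q$th powers by $n$ and let $n\to\infty$. The general case follows by density and Fatou's lemma. □

## 2 Maximal regularity theorems

**Theorem 2.1** *Let $1<p,q<\infty$. Let $a$ satisfy (A1)–(A3), let $j$ be as in Section 1, and suppose that*
$$\int_0^1\Big(\frac{\omega(h)}h\Big)^{\max\{2,q\}}dh<\infty.\tag{2.1}$$
*Then, for every $f\in L^{\max\{2,q\}}(Q)$, the scalar problem (1.5) has a unique solution $u$, and*
$$\|u\|_q\le\|f\|_q,\qquad\|u_t\|_q\le C\|f\|_q.\tag{2.2}$$
*The constant $C$ depends only on $p,q,\nu,L$ and $\omega$. The map $f\mapsto u$ is non-expansive in the $L^q$ norm. For $q<2$, its continuous extension to $L^q(Q)$ also satisfies (2.2).*

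Condition (2.1) holds for $\omega(h)=Ch^\alpha$ whenever $\alpha>\alpha_q$.

*Proof* There are seven steps. In the first six, $q\ge2$.

*Step 1. Regularization.*

Let $a_n$ be the convolution of $a$ in time with a smooth probability density supported in $[-\frac1n,\frac1n]$. It satisfies (A1)–(A3) with the same data, and
$$|a_n-a|\le\omega(1/n)\,g_\mu(|\xi|).$$
Note that $\omega(0+)=0$ by (2.1). Differentiating the density shows that $a_n$ also satisfies (A3) with a modulus $C_nh$.

Let $\beta^n(x,\cdot)$ be the Yosida approximation of $\partial j(x,\cdot)$ with parameter $1/n$, truncated at $\pm n$. Then $j_n(x,s)=\int_0^s\beta^n(x,r)\,dr$ is regular and $j_n\uparrow j$. Let $f_n$ be obtained by truncating $f$ at height $n$ and mollifying in time. Then $f_n$ is bounded and Lipschitz in $t$, $\|f_n\|_q\le\|f\|_q$, and $f_n\to f$ in $L^q$.

In Steps 2–5 we work with these data and omit the index $n$. By Lemma 1.3 the solution $u$ is bounded and $\|u\|_q\le\|f\|_q$. Put $F=f-u$.

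*Step 2. A pointwise inequality.*

Let $K\ge1$ be a constant to be chosen. Fix $\theta\in(0,1]$ and $h>0$ with $\kappa:=K\omega(h)\le1$. Put $h_1=h$ and $h_2=\theta h$. For a function $v$, write
$$v^{[0]}=\kappa v,\qquad v^{[1]}=\delta_{h_1}v,\qquad v^{[2]}=\delta_{h_2}v .$$
Set $X_i=u^{[i]}$, $X=(X_0,X_1,X_2)$ and $b_i=\big(a(\cdot,\cdot,\nabla u)\big)^{[i]}$.

Choose a smooth, concave, nondecreasing function $\chi$ on $[0,\infty)$ such that $\chi(s)=s$ on $[0,1]$ and $\chi$ is constant on $[4,\infty)$. Define
$$\Theta(y,z)=|y|^q\chi\big(|z|^2/|y|^2\big),\qquad\Theta(0,z)=0 .$$
This function is $C^1$, is $C^2$ off the origin, and is homogeneous of degree $q$. It equals $|y|^{q-2}|z|^2$ for $|z|\le|y|$ and $\chi(4)|y|^q$ for $|z|\ge2|y|$. Hence $|D^2\Theta|\le C|y|^{q-2}$.

For $M\ge1$ and $0\le\epsilon\le1$ define
$$\Phi(X)=\frac Mq\sum_{i=0}^2|X_i|^q+\sum_{i=1}^2\ \sum_{k\in\{0,1,2\}\setminus\{i\}}\Theta(X_i,X_k),$$
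$$\Psi_0=\partial_0\Phi,\qquad\Psi_1=\partial_1\Phi,\qquad\Psi_2=\partial_2\Phi-\epsilon\psi(X_1).$$
The $\Psi_i$ are locally Lipschitz and homogeneous of degree $q-1$. Put $w_i=|X_i|^{q-2}$, with $w_i=1$ if $q=2$. Then
$$|D\Psi_1(X)|+|D\Psi_2(X)|\le C_M(w_1+w_2).\tag{2.3}$$
It will be important in Step 5 that $w_0$ does not appear here.

We claim that $M$, $K$ and $\epsilon_0\in(0,1]$ can be chosen, depending only on $p,q,\nu,L$, so that
$$\sum_{i=0}^2b_i\cdot\nabla[\Psi_i(X)]\ge0\quad\text{a.e. in }Q,\qquad0\le\epsilon\le\epsilon_0.\tag{2.4}$$
The chain rule applies even for $q=2$, since the gradient of a Sobolev function vanishes a.e. on its zero set.

At a fixed point of $Q$, put
$$\xi=\nabla u,\qquad\eta_i=\nabla X_i,\qquad g=g_{\mu+|\xi|},\qquad\phi_i=g(|\eta_i|)|\eta_i| .$$
Write $b_i=\bar b_i+e_i$, where $\bar b_0=b_0$ and
$$\bar b_i=a(t-h_i,x,\xi+\eta_i)-a(t-h_i,x,\xi)\qquad(i=1,2).$$
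Since $\eta_0=\kappa\xi$ and $\kappa\le1$, the numbers $\kappa g_\mu(|\xi|)$ and $g(|\eta_0|)$ agree up to a factor $2^{|p-2|}$. Thus (A1)–(A3) give, for $i=0,1,2$ and some $\nu_1=\nu_1(p,\nu)>0$,
$$\bar b_i\cdot\eta_i\ge\nu_1\phi_i,\qquad|\bar b_i|\le Cg(|\eta_i|),\qquad|e_i|\le CK^{-1}g(|\eta_0|).\tag{2.5}$$
Since $\psi'(X_i)=(q-1)w_i$, we also have
$$\bar b_i\cdot\nabla[\psi(X_i)]\ge\nu_1w_i\phi_i.\tag{2.6}$$

The term $\Theta(X_i,X_k)$ contributes
$$R_{ik}=\bar b_i\cdot\nabla[\partial_y\Theta(X_i,X_k)]+\bar b_k\cdot\nabla[\partial_z\Theta(X_i,X_k)].$$
If $|X_k|\le|X_i|$, then $\partial_z^2\Theta=2w_i$. By (2.5) and Lemma 1.1,
$$R_{ik}\ge2\nu_1w_i\phi_k-Cw_i\big(\phi_i+g(|\eta_i|)|\eta_k|+g(|\eta_k|)|\eta_i|\big)\ge\nu_1w_i\phi_k-Cw_i\phi_i .$$
If $|X_k|>|X_i|$, then $|R_{ik}|\le Cw_i(\phi_i+\phi_k)$ and $w_i\le w_k$. So in both cases
$$R_{ik}\ge\nu_1w_i\phi_k-C(w_i\phi_i+w_k\phi_k),$$
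with $C$ independent of $M$. By (2.6), we can fix $M$ so large that
$$\sum_{i=0}^2\bar b_i\cdot\nabla[\partial_i\Phi(X)]\ge\nu_1\mathcal E,\qquad\mathcal E:=(w_1+w_2)(\phi_0+\phi_1+\phi_2).$$

By (2.3), (2.5) and Lemma 1.1, the remaining terms of (2.4) satisfy
$$\epsilon\big|\bar b_2\cdot\nabla[\psi(X_1)]\big|+\sum_{i=1}^2\big|e_i\cdot\nabla[\Psi_i(X)]\big|\le C(\epsilon+K^{-1})\mathcal E .$$
A small $\epsilon_0$ and a large $K$ now give (2.4).

*Step 3. For $0\le\epsilon\le\epsilon_0$,*
$$-\epsilon\langle\partial_tX_2,\psi(X_1)\rangle\le\sum_{i=0}^2\iint\Psi_i(X)F^{[i]}.\tag{2.7}$$

Put $\beta_i=(\beta(\cdot,u))^{[i]}$. Translating (1.6) in time, or multiplying it by $\kappa$, we obtain
$$\langle\partial_tX_i,v\rangle+\iint b_i\cdot\nabla v+\int_{\mathbb T}\!\int\beta_iv\,d\sigma\,dt=\iint F^{[i]}v .$$
Since $X$ is bounded, we may take $v=\Psi_i(X)$ and sum over $i$. By Lemma 1.2 and (2.4), it remains to prove that $\sum_i\beta_i\Psi_i(X)\ge0$.

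Monotonicity of $\beta$ and $\beta(x,0)=0$ give $\beta_iX_i\ge0$. Since $0\le s\chi'(s)\le\chi(s)$, the derivatives $\partial_y\Theta$ and $\partial_z\Theta$ are nonnegative multiples of $y$ and $z$, respectively. Hence $\beta_i\partial_i\Phi\ge M\beta_i\psi(X_i)\ge0$. As $\epsilon\le M$, it suffices to check that
$$\beta_2\psi(X_1)\le\beta_1\psi(X_1)+\beta_2\psi(X_2).$$
Suppose $X_1\ge0$. If $X_2\le X_1$, then $\beta_2\le\beta_1$. If $X_2>X_1$, then $\beta_2\ge0$ and $\psi(X_1)\le\psi(X_2)$. The inequality holds in both cases, and the case $X_1\le0$ is symmetric.

*Step 4. The derivative $u_t$ belongs to $L^q(Q)$.*

Steps 2 and 3 apply with any modulus for which (A3) holds. Use the modulus $C_nh$ and take $\epsilon=0$. Since $F^{[i]}=f^{[i]}-X_i$, Euler's identity and (2.7) give, for small $h$,
$$q\iint\Phi(X)\le\sum_i\iint\partial_i\Phi(X)f^{[i]}\le C_n'h\,\|X\|_q^{q-1}.$$
As $\Phi(X)\ge c|X|^q$, we obtain $\|\delta_hu\|_q\le C_n''h$. Thus $u_t\in L^q(Q)$, with a bound that still depends on $n$.

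*Step 5. The uniform estimate.*

Return to the modulus $\omega$ and take $\epsilon=\epsilon_0$. Choose $h_0\in(0,1]$ with $K\omega(h_0)\le1$, and put $\rho(h)=K\omega(h)/h$. By (2.1), $\rho\in L^q(0,h_0)$.

The function $I(h)=h^{-q}\|\delta_hu\|_q^q$ is $C^1$ for $h>0$, and $I(0+)=\|u_t\|_q^q$. We have
$$\partial_hX_1=-\partial_tX_1-u_t,\qquad X_1=-h\int_0^1(\partial_tX_2+u_t)\,d\theta .$$
Since $\iint\psi(X_1)\partial_tX_1=0$, it follows that
$$I'(h)=qh^{-q}\iint\psi(X_1)\Big(\partial_hX_1-\frac{X_1}h\Big)=qh^{-q}\int_0^1\iint\psi(X_1)\,\partial_tX_2\,d\theta .$$
Put $Y=X/h$. By (2.7) and homogeneity,
$$\|u_t\|_q^q\le I(h_0)+\frac q{\epsilon_0}\sup_{0<\theta\le1}\sum_{i=0}^2T_i,\qquad T_i:=\int_0^{h_0}\Big|\iint\Psi_i(Y)\frac{F^{[i]}}h\Big|\,dh.\tag{2.8}$$

We have $F^{[0]}/h=\rho F$ and $\|Y\|_q\le2\|u_t\|_q+\rho\|u\|_q$. Therefore
$$T_0\le C\|F\|_q\int_0^{h_0}\big(\rho\|u_t\|_q^{q-1}+\rho^q\|u\|_q^{q-1}\big)dh\le C\|F\|_q\big(\|u_t\|_q+\|u\|_q\big)^{q-1}.\tag{2.9}$$

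Now let $i\in\{1,2\}$. For a.e. $x$, let $G(\cdot,x)$ be the periodic function of mean zero such that $\Lambda G$ is $F$ minus its time mean. Then $F^{[i]}=\Lambda\delta_{h_i}G$, and M. Riesz's theorem gives $\|G_t\|_q\le C\|F\|_q$. Since $\int_{\mathbb R}|e^{-\mathrm ik\tau}-1|^2k^{-2}dk=2\pi|\tau|$, Parseval's identity yields
$$\int_{\mathbb T}\Psi_i(Y)F^{[i]}dt=\frac1{2\pi}\int_{\mathbb R}\int_{\mathbb T}\delta_k[\Psi_i(Y)]\;\delta_k\delta_{h_i}G\;dt\,\frac{dk}{k^2}.\tag{2.10}$$

Let $\mathcal M=\sup_{h>0}|\delta_hu|/h$. Then $|Y_1|,|Y_2|\le\mathcal M$, and $\|\mathcal M\|_q\le C\|u_t\|_q$ by the Hardy–Littlewood maximal theorem. By (2.3),
$$\big|\delta_k[\Psi_i(Y)](t)\big|\le C\big(\mathcal M(t)^{q-2}+\mathcal M(t-k)^{q-2}\big)|\delta_kY(t)|.$$
Insert this bound in (2.10). The substitution $(t,k)\mapsto(t-k,-k)$ shows that the two weights contribute equally. Rescaling $h$ gives
$$\int_0^{h_0}\!\!\int_{\mathbb R}|\delta_kY|^2\frac{dk\,dh}{k^2}\le2(\mathcal Su)^2+\|\rho\|_{L^2(0,h_0)}^2(\mathcal Du)^2,\qquad\int_0^{h_0}\!\!\int_{\mathbb R}|\delta_k\delta_{h_i}G|^2\frac{dk\,dh}{k^2h^2}\le(\mathcal SG)^2 .$$
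We apply the Cauchy–Schwarz inequality in $(h,k)$, Hölder's inequality on $Q$, and Lemma 1.4 for a.e. $x$. The result is
$$T_i\le C\iint\mathcal M^{q-2}(\mathcal Su+\mathcal Du)\,\mathcal SG\le C\|F\|_q\big(\|u_t\|_q+\|u\|_q\big)^{q-1}.\tag{2.11}$$

Finally, $I(h_0)\le(2/h_0)^q\|f\|_q^q$ and $\|F\|_q\le2\|f\|_q$. Hence (2.8), (2.9) and (2.11) give
$$\|u_t\|_q^q\le C\|f\|_q^q+C\|f\|_q\|u_t\|_q^{q-1}.$$
By Step 4 and Young's inequality, (2.2) holds with $C$ independent of $n$.

*Step 6. Passage to the limit.*

Restore the index $n$, and let $\mathcal J_n$ correspond to $j_n$. Testing with $u_n$ shows that $\{u_n\}$ is bounded in $V$. Along a subsequence, $u_n\rightharpoonup u$ in $V$ and in $W^{1,q}(\mathbb T;L^q(\Omega))$. So $u$ satisfies (2.2).

For each $l$ we have $\liminf_n\mathcal J_n(u_n)\ge\liminf_n\mathcal J_l(u_n)\ge\mathcal J_l(u)$. Hence $\liminf_n\mathcal J_n(u_n)\ge\mathcal J(u)$.

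Let $v\in V$ satisfy $v_t\in L^2(Q)$ and $\mathcal J(v)<\infty$. Monotonicity gives
$$\iint\big[(v_t+v-f_n)(v-u_n)+a_n(t,x,\nabla v)\cdot\nabla(v-u_n)\big]+\mathcal J(v)\ge\mathcal J_n(u_n).$$
Since $a_n(t,x,\nabla v)\to a(t,x,\nabla v)$ in $L^{p'}$, the same inequality holds for $u,a,f,\mathcal J$. In particular $\mathcal J(u)<\infty$. Replace $v$ by $u+s(v-u)$, use the convexity of $\mathcal J$, divide by $s$ and let $s\downarrow0$. This proves (1.5) for these $v$. Time mollification does not increase $\mathcal J$, so (1.5) holds for all $v\in V$.

Uniqueness was shown in Lemma 1.3. Non-expansiveness follows from that lemma by weak lower semicontinuity.

*Step 7. The case $1<q<2$.*

The theorem is already known for the exponent $2$. By Step 6, it suffices to prove (2.2) uniformly for the regularized data. Let $P$ be their solution map, let $u=Pf$, and fix $\tau>0$.

A continuous monotone mapping on a nonempty bounded closed convex subset of a Hilbert space has a solvable variational inequality [18]. By (1.7), for each $l\in\mathbb N$ there is thus a function $y_l$ with $|y_l|\le\tau$ and
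$$\iint\big(l^{-1}y_l+Py_l-u\big)(y-y_l)\ge0\qquad\text{whenever }|y|\le\tau .$$
Put $v_l=Py_l$. The inequality says that $y_l$ is the truncation of $l(u-v_l)$ at $\pm\tau$. Testing the equation of $u-v_l$ with $y_l$ gives $\iint(f-y_l)y_l\ge0$. Splitting $Q$ according to whether $|f|\le\tau$, we deduce
$$\|y_l\|_2^2\le2H_\tau,\qquad H_\tau:=\iint\min\{f^2,\tau|f|\}.$$

Adding the variational inequalities for $l$ and $l'$ and using (1.7), we get
$$\|v_l-v_{l'}\|_2^2\le2\tau^2|Q|\,(1/l+1/l').$$
Hence $v_l\to v$ in $L^2$, and a.e. along a subsequence. The case $q=2$ gives $\|v_t\|_2^2\le CH_\tau$. On $\{u\ne v\}$ we have $|y_l|\to\tau$ a.e. along this subsequence, so Fatou's lemma gives $\tau^2|\{u\ne v\}|\le2H_\tau$. Since $u_t=v_t$ a.e. on $\{u=v\}$,
$$|\{|u_t|>\tau\}|\le|\{u\ne v\}|+|\{|v_t|>\tau\}|\le C\tau^{-2}H_\tau .$$
Multiplying by $q\tau^{q-1}$ and integrating in $\tau$, we conclude that
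$$\|u_t\|_q^q\le Cq\Big(\frac1{q-1}+\frac1{2-q}\Big)\|f\|_q^q .$$
The extension to all $f\in L^q(Q)$ follows by density and weak compactness. □

**Theorem 2.2** *Let $u$ and $f$ take values in $\mathbb R^m$, and let $j=0$. Let $a$ be the field (1.3) on $\mathbb R^{m\times N}$, with $c,d$ as described there and satisfying (1.4). Suppose that*
$$2\le q<\infty,\qquad\Big(1-\frac2p\Big)^2+\Big(1-\frac2q\Big)^2<1,\qquad\alpha>1-\frac1q .$$
*Then, for every $f\in L^q(Q;\mathbb R^m)$, problem (1.5) has a unique solution, and (2.2) holds. The constant depends only on $p,q,m$ and the data $\nu,L,\omega$ in (A1)–(A3).*

*Proof* Read products of vectors as inner products. Apart from the terms containing $\beta$, Steps 1–6 used scalar values only for (2.6) and for the bounds in Lemma 1.3.

A symmetric operator with spectrum in $[l_1,l_2]\subset(0,\infty)$ turns every vector by an angle of at most $\arcsin\frac{l_2-l_1}{l_2+l_1}$. For $\eta\ne0$ we have
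$$a(\xi+\eta)-a(\xi)=\mathbf B\eta,\qquad\mathbf B=\int_0^1D_\xi a(\xi+s\eta)\,ds .$$
The operator $\mathbf B$ is symmetric, with spectrum in a positive multiple of $[\min\{1,p-1\},\max\{1,p-1\}]$. For $y\ne0$, the operator $D\psi(y)$ is symmetric, with spectrum in $|y|^{q-2}[1,q-1]$. Thus the angle between $\mathbf B\eta$ and $D\psi(y)\eta$ is at most
$$\vartheta=\arcsin|1-2/p|+\arcsin(1-2/q)<\pi/2 .$$
Together with (A1), this gives
$$\big(a(\xi+\eta)-a(\xi)\big)\cdot D\psi(y)\eta\ge\nu\cos\vartheta\;|y|^{q-2}g_{\mu+|\xi|}(|\eta|)|\eta| .$$
This inequality survives time mollification. It yields (2.6), with a smaller $\nu_1$, and the $L^q$ contraction property for bounded solutions.

Finally, $a_n(t,x,\xi)$ is a nonnegative scalar multiple of $\xi$. Testing with $(|u|-\|f\|_\infty)_+u/|u|$ therefore shows that the regularized solutions are bounded. □

**Corollary 2.3** *Let $j=0$, and let the hypotheses of Theorem 2.1 or 2.2 hold on $[0,T]$, without periodicity. For $f\in L^{\max\{2,q\}}((0,T)\times\Omega)$, the weak solution of*
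$$u_t-\operatorname{div}a(t,x,\nabla u)=f,\qquad u(0)=0,$$
*with zero Dirichlet or Neumann data satisfies $\|u_t\|_q\le C(1+T)\|f\|_q$.*

*Proof* The usual test with Lipschitz approximations of $\psi(u)$ gives $\|u\|_q\le T\|f\|_q$. Extend $a$ evenly and $2T$-periodically, which preserves (A1)–(A3). Let $u^n$ solve (1.5) with period $2nT$ and right side $(f+u)1_{(0,T)}$.

The norms $\|u^n\|_2$ are bounded, and $\|u^n(t)\|_{L^2(\Omega)}$ is nonincreasing on $(T,2nT)$. Hence $u^n(0)=u^n(2nT)\to0$ in $L^2(\Omega)$. On $(0,T)$, both $u^n$ and $u$ solve $w_t+w-\operatorname{div}a(t,x,\nabla w)=f+u$. By monotonicity, $u^n\to u$ in $C([0,T];L^2(\Omega))$. The constant in (2.2) does not depend on the period, so the estimate passes to the limit. □

The next theorem shows that $\alpha_q$ cannot be lowered.

**Theorem 2.4** *Let $1<q<\infty$ and $0<\alpha<\alpha_q$. Let $\Omega=B(0,2)\subset\mathbb R^2$, $T=2\pi$ and $j=0$. There are a bounded, symmetric, uniformly elliptic matrix $A(t,x)$ with*
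$$|A(t,x)-A(s,x)|\le|t-s|^\alpha,$$
*and a function $f\in L^\infty(Q)$, such that the solution of (1.5) with $a=A\xi$ has $u_t\notin L^q(Q)$.*

*Proof* For $0<\gamma\le1$, we start from the example of Meyers [19]:
$$u_0=|x|^{\gamma-1}x_1,\qquad A_0=\gamma^2I+(1-\gamma^2)\frac{x\otimes x}{|x|^2}.$$
Here $\operatorname{div}(A_0\nabla u_0)=0$ weakly, and $\gamma|x|^{\gamma-1}\le|\nabla u_0|\le|x|^{\gamma-1}$.

Let $B_k=B(y_k,r_k)$ be disjoint discs in $B(0,1)\setminus\{0\}$ with $1/r_k\in\mathbb N$. Put $s_k=\inf_{B_k}|\nabla u_0|$. Fix a nonzero $\zeta\in C_c^\infty(B(0,1))$ and a small $\delta>0$, and define
$$Z=\delta\sum_kr_k^{2\alpha+2}s_k\sin(t/r_k^2)\,\zeta\Big(\frac{x-y_k}{r_k}\Big)(1,0),\qquad z=\operatorname{div}Z .$$
Since $r_ks_k\le1$, the function $z$ is bounded. On $\mathbb T\times B_k$,
$$|\nabla z|+|Z_t|\le C\delta r_k^{2\alpha}s_k,\qquad|\nabla z_t|+|Z_{tt}|\le C\delta r_k^{2\alpha-2}s_k.\tag{2.12}$$
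In particular $\nabla z,Z_t\in L^2(Q)$.

On $\mathbb T\times B_k$ put $\xi=\nabla u_0+\nabla z$ and $R=Z_t-A_0\nabla z$. For small $\delta$ we have $|\xi|\ge s_k/2$. Define
$$E=\frac{R\otimes\xi+\xi\otimes R}{|\xi|^2}-\frac{(R\cdot\xi)\,\xi\otimes\xi}{|\xi|^4}$$
there, and $E=0$ outside the discs. Then $E$ is symmetric and $E\xi=R$. By (2.12), $|E|\le C\delta r_k^{2\alpha}$ and $|E_t|\le C\delta r_k^{2\alpha-2}$. Hence
$$|E(t,x)-E(s,x)|\le C\delta r_k^{2\alpha}\min\{1,|t-s|/r_k^2\}\le C\delta|t-s|^\alpha .$$
So $A=A_0+E$ has the required properties if $\delta$ is small in terms of $\gamma$.

Let $\zeta_0\in C_c^\infty(\Omega)$ equal $1$ on $B(0,1)$, and put $u=\zeta_0u_0+z$. Then
$$A\nabla u=A_0\nabla(\zeta_0u_0)+Z_t,\qquad u_t=\operatorname{div}Z_t\in V^*.$$
Thus $u$ solves (1.5) with the bounded right side $f=u-\operatorname{div}(A_0\nabla(\zeta_0u_0))$. Inside the discs $u$ is smooth, and
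$$\sum_k\int_{\mathbb T}\int_{B_k}|u_t|^q=c\sum_kr_k^{2+(2\alpha-1)q}s_k^q\qquad(c>0).\tag{2.13}$$
It remains to make this series diverge.

*Case 1: $\alpha<1-1/q$.* Take $\gamma=\min\{1,2(1-1/q-\alpha)\}$, $r_k=4^{-k}$ and $y_k=(2r_k,0)$ for $k\ge1$. Then $s_k\ge cr_k^{\gamma-1}$ and $2+(2\alpha-2+\gamma)q\le0$. So the terms of (2.13) are bounded away from zero.

*Case 2: $\alpha<1/2$.* Take $\gamma=1$, so that $s_k=1$. For each large $n$, place at least $c4^n/n^2$ disjoint discs of radius $2^{-n}$ in $(\frac1{n+1},\frac1n)\times(0,\frac12)$. Then (2.13) is at least $c\sum_nn^{-2}2^{n(1-2\alpha)q}=\infty$. □

**Remark 2.5** The results compare with earlier work as follows.

(i) Theorem 2.1 needs no spatial regularity, unlike [9, 10]. To our knowledge, its full range of $q$ and the threshold $1-1/q$ for $q>2$ are new even for linear equations with real coefficients.

(ii) For $q=2$, the threshold $\frac12$ of [3] is extended to degenerate and singular nonlinear equations. Neither the gradient structure of [11–13] nor the time differentiability in [12] is needed.

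(iii) Several tools come from elsewhere. The function $\Theta$ is modelled on the Bellman function of Nazarov and Treil [20], which was used for linear elliptic operators in [21]. The angle condition in Theorem 2.2 is a nonlinear analogue of the conditions in [21, 22]. Half derivatives and the Hilbert transform in time are used in [4]. Step 7 adapts the obstacle decomposition of Ouyang, Spector and Stockdale [23], which is related to the work of Brézis and Strauss [24]; see also [25].

**Remark 2.6** Sharpness refers to the whole class (A1)–(A3). The examples have $p=2$, and for $q>2$ their ellipticity ratio grows as $\alpha\uparrow\alpha_q$. We make no claim at $\alpha=\alpha_q$, or about the optimality of the range of $q$ in Theorem 2.2.

## 3 Applications

### 3.1 Integro-differential systems

In (1.1), let $p_i,r_i>1$ and $\varepsilon,\ell\ge0$. Let $(x,s)\mapsto\varphi_x(s)$ be a nonnegative convex normal integrand with $\varphi_x(0)=0$. Solutions are understood as in (1.5), with the nonlocal term moved to the right side.

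**Theorem 3.1** *Fix $i$, and let $q_i=\max\{p_i,p_i'\}$. Let $d$ be as in (1.3) and (1.4), with $p=p_i$ and $\alpha>1/\min\{p_i,p_i'\}$. Suppose that either*

(a) *$\ell=0$, or*

(b) *$\varepsilon=0$ and $\varphi_x\equiv0$.*

*Then, for every $f\in L^{q_i}(Q)$, the $i$th problem in (1.1) has a unique solution, and $\|u_t\|_{q_i}\le C\|f\|_{q_i}$ with $C=C(p_i,\alpha,H,T)$.*

*Proof* Note that $\alpha_{q_i}=1/\min\{p_i,p_i'\}$. In case (a), apply Theorem 2.1 with $j(x,s)=\varepsilon|s|^{r_i}/r_i$ in $\Omega$ and $j(x,s)=\varphi_x(s)$ on $\partial\Omega$.

In case (b), testing with functions of $t$ shows that $\int_\Omega u\,dx$ must be the periodic solution $y$ of
$$(1+\ell|\Omega|)y'+y=\int_\Omega f\,dx .$$
The $L^{q_i}(\mathbb T)$ norm of $y$ is at most that of the right side. Hölder's inequality then gives $\|\ell y'\|_{q_i}\le2\|f\|_{q_i}$.

Apply Theorem 2.1 with right side $f-\ell y'$. The spatial integral $Y$ of the resulting solution satisfies $Y'+Y=y'+y$, so $Y=y$. This proves existence, uniqueness and the estimate. □

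### 3.2 A splitting algorithm

Let $q\ge2$, and let $S=\partial_t$ with domain $W^{1,q}(\mathbb T;L^q(\Omega))$. It is m-accretive in $L^q(Q)$, with
$$J_r^Sv(t)=\int_0^\infty e^{-\tau}v(t-r\tau)\,d\tau .$$
For $u\in V\cap L^q(Q)$ and $w\in L^q(Q)$, write $w\in Bu$ if $\mathcal J(u)<\infty$ and
$$\iint a(t,x,\nabla u)\cdot\nabla(v-u)+\mathcal J(v)-\mathcal J(u)\ge\iint w(v-u)\qquad(v\in V).$$
The mapping $B$ is m-accretive, by the arguments of Lemma 1.3 and Step 6 applied to $ra$ and $rj$ with the time derivative omitted. Its resolvent consists of elliptic problems at fixed times.

**Theorem 3.2** *Under the hypotheses of Theorem 2.1 with $q\ge2$, the mapping $S+B$, with domain $D(S)\cap D(B)$, is m-accretive in $L^q(Q)$. Given $f\in L^q(Q)$, define*
$$
\begin{cases}
x_2=0,\qquad r_n=2^{-k}\quad\text{for }2^{k+1}\le n<2^{k+2},\ k\ge0,\\[2pt]
x_{n+1}=J^B_{r_n/(1+r_n)}\Big(\dfrac{r_nf+J^S_{r_n}x_n}{1+r_n}\Big),\qquad n\ge2 .
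\end{cases}\tag{3.1}
$$
*Then $\|x_n-u\|_q\le Cn^{-1/2}\|f\|_q$, where $u$ is the solution of $u+Su+Bu\ni f$.*

*Proof* The sum is accretive, and Theorem 2.1 says that $I+S+B$ is onto.

For fixed $r$, the map in (3.1) is a contraction with coefficient $1/(1+r)$. Its fixed point $u_r$ satisfies
$$u_r+r^{-1}(I-J_r^S)u_r+Bu_r\ni f .$$
Put $e=u_r-u$ and $s=u_t$. Since $r^{-1}(I-J_r^S)u=J_r^Ss$, the accretivity of $B$ gives
$$\|e\|_q^q+\frac1r\iint\psi(e)(I-J_r^S)e\le\iint\psi(e)(I-J_r^S)s.\tag{3.2}$$

Let a star denote translation by a fixed time, and put $W=(|e|+|e^*|)^{q-2}$. Translation invariance of the integral gives
$$\iint\psi(e)(e-e^*)=\frac1q\iint\big[|e^*|^q-|e|^q-q\psi(e)(e^*-e)\big]\ge c\iint W|e-e^*|^2,$$
$$\iint\psi(e)(s-s^*)=\iint\big(\psi(e^*)-\psi(e)\big)s^*\le\frac cr\iint W|e-e^*|^2+Cr\|e\|_q^{q-2}\|s\|_q^2 .$$
Since $J_r^S$ is an average of translations, (3.2) and (2.2) yield
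$$\|u_r-u\|_q\le C\sqrt r\,\|u_t\|_q\le C\sqrt r\,\|f\|_q .$$

The $k$th block of steps contracts toward $u_{2^{-k}}$ by the factor $(1+2^{-k})^{-2^{k+1}}\le\frac14$. Hence $E_k=\|x_{2^{k+1}}-u\|_q$ satisfies
$$E_0\le\|f\|_q,\qquad E_{k+1}\le\tfrac14E_k+C2^{-k/2}\|f\|_q .$$
It follows that $E_k\le C2^{-k/2}\|f\|_q$. Within the $k$th block the error is at most $E_k+C2^{-k/2}\|f\|_q$, which proves the rate. □
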